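# Finding driver pathways by local search: matching bounds on the time exponent in the D=P model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Vandin, Upfal and Raphael search for a driver pathway of $k$ among $n$ genes by maximizing a weight function, either greedily or by Markov chain Monte Carlo (MCMC). In their D=P model every gene is mutated with the same probability $q$. They bound the number $m$ of patients needed by the greedy algorithm, and state that for $q$ near $1/k$ the MCMC converges in $O(nk\log k)$ steps at every temperature.

**Results:** Let $m_0=qk^4\ln n/(1-q)^{2k-1}$. Assume $3\le k\le n^{1/B}$, $1/k\le q\le 1/2$ and $Bm_0/k^2\le m\le nm_0$, for a large absolute constant $B$. At every temperature we determine, up to a constant factor, the logarithm of the expected time the MCMC needs to reach the pathway from its worst initial set. At the best temperature this time is $n^{\Theta(1+\sqrt{m_0/m})}$. The stated convergence bound is false in the D=P model. For large $k$ and arbitrary initial sets, the sample bound for the greedy algorithm can be improved by a factor of at most $O(1/q)$. When $k(1-q)^k\le q/B$, the bound $n^{\Omega(\sqrt{m_0/m})}$ holds from every initial set without driver genes and for every annealing schedule. In a limit within this last regime we find the exact constant in the exponent.

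**Conclusions:** Local maximization of the weight needs order $m_0$ patients. This exceeds what a test on pairs of genes needs by a factor of order $k$ at $q=1/k$, and by a factor exponential in $k$ at fixed $q$.

**Keywords:** Driver pathways, Mutual exclusivity, Markov chain Monte Carlo, Local search, Lower bounds

## Background

Driver mutations in one cancer pathway tend to cover most patients and to be mutually exclusive. Vandin, Upfal and Raphael [1,2] measure these two properties with a weight function on sets of genes. They search for heavy sets with a greedy algorithm and with a Metropolis chain, the basis of the program Dendrix.

In [1] they analyze both methods in the D=P model, where mutation frequencies carry no information about the pathway. Their Corollary 3 states that a greedy algorithm, started from an arbitrary set, succeeds with $O(k^4\ln n/(1-q)^{2k})$ patients. Their Theorem 4 states that for $q$ near $1/k$ and $m\ge 8k^3(k+\varepsilon)\ln n$, the chain reaches the pathway in $O(nk\log k)$ steps at every inverse temperature $c>0$. Later work [3] bounds the number of samples needed to identify a pathway. We ask what these local algorithms themselves need.

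Lower bounds for Metropolis chains are known for planted cliques [4,5]. For sparse principal component analysis (PCA), Ben Arous, Wein and Zadik [6] prove lower bounds at all temperatures, from a worst-case start, in a regime believed hard for all efficient algorithms. The closest work is by Chen, Sheehan and Zadik [7]. They locate the low-temperature MCMC threshold of sparse tensor PCA up to logarithmic factors, and show that it lies above the threshold of other algorithms. Lovig and Zadik [8] prove a low-temperature lower bound for a coverage objective in group testing. Matching exponential rates are known for Langevin dynamics in a spherical spiked matrix model [9]. None of these results covers the D=P model.

### Our contribution

We work under assumption (3) below: $k$ is at most a small power of $n$, $1/k\le q\le1/2$, and $m\ge Bm_0/k^2$. The pathway is then, with high probability, the unique set of maximum weight.

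Put $L=\sqrt{m_0/m}$ and $u=c\sqrt{mq(1-q)/\ln n}$. Let $T$ be the expected time to reach the pathway from the worst initial set. Theorem 1 shows that for $m\le nm_0$ and every $c>0$, with high probability,
$$\frac{\ln T}{\ln n}=\Theta\Big((1+u)\min\{k,\ 1+L+L/u\}\Big).$$
This formula covers all temperatures, including those at which the time is superpolynomial, and it loses no logarithmic factor.

Theorem 2 shows that however many patients are available, some initial sets force order $n^2/k^3$ steps. This disproves the D=P case of [1, Theorem 4], which places no restriction on the initial set.

Theorem 3 shows that exchanges of $t\ge2$ genes eliminate all spurious local optima at $m=\Theta(m_0/t^2)$, provided $t/k$ is small. The bound in [1, Corollary 3] is $\Theta(m_0/q)$, so it is optimal in order for fixed $q$, including its exponential dependence on $k$.

Theorems 4 and 5 concern the regime $k(1-q)^k\ll q$, which contains every fixed $q$ once $k$ is large. There the chain is slow from every initial set without driver genes. If also $k=n^{o(1)}$, $1\ll L\ll k$ and $u$ is fixed, we find the exact exponent. It is smallest at $u=\sqrt{2/3}$.

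The low-temperature bounds of [6–8] estimate the optimum by the second moment method. Our main lower bound does not estimate the optimum. It compares driver genes with artificial genes that are mutated slightly less often, and these are exchangeable with many of the real passenger genes.

## Methods

### The model and the Markov chain

The mutation matrix has $m$ independent rows (patients) and $n$ columns (genes). The genes are divided into the pathway $\mathcal D$, with $|\mathcal D|=k$, and the set $\mathcal P$ of passenger genes. In each patient one uniformly chosen gene of $\mathcal D$ is mutated. Each other gene of $\mathcal D$ is mutated with probability $r=(qk-1)/(k-1)$, and each passenger with probability $q$, all independently. Every column then consists of $m$ independent Bernoulli($q$) entries.

Let $\Gamma(g)$ be the set of patients in which gene $g$ is mutated, and put $z_g=mq-|\Gamma(g)|$. Let $U(M)$ be the set of patients with no mutation in the gene set $M$. For $|M|=k$, the weight of [1,2] is
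$$W(M)=2\big(m-|U(M)|\big)-\sum_{g\in M}|\Gamma(g)|=2m-kmq+\sum_{g\in M}z_g-2|U(M)|.\tag{1}$$
The *level* of $M$ is $|M\cap\mathcal D|$.

The chain of [1, Algorithm 3] picks a uniform $g\in M$ and a uniform gene $g'$. If $g'\notin M$, it moves to $M'=M-g+g'$ with probability $\min\{1,e^{c(W(M')-W(M))}\}$. Otherwise it stays at $M$. Its transition matrix $P$ is reversible with respect to $\pi(M)\propto e^{cW(M)}$.

Let $\tau$ be the first time the chain is at $\mathcal D$. Let $T$ be the maximum of $\mathbf E[\tau]$ over initial sets, for the given mutation matrix.

Let $Z_j$ be the sum of $e^{cW(M)}$ over the sets of level $j$, and let $\pi_0$ be $\pi$ conditioned on level 0. Since $\pi_0\le\pi/\pi(\text{level }0)$ and $\pi$ is stationary, the chain $(M_t)$ started from $\pi_0$ satisfies
$$\Pr[M_t\text{ has level }j]\le Z_j/Z_0\quad\text{for all }t.\tag{2}$$
This is the usual bottleneck argument; see [6, Proposition 2.2].

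### Parameters and concentration bounds

We write
$$\rho=(1-q)^k,\quad \mu=\frac{m\rho}{k^2},\quad \sigma=\sqrt{mq(1-q)\ln n},\quad L=\frac\sigma\mu=\sqrt{\frac{m_0}{m}},\quad u=\frac{c\sigma}{\ln n}.$$
Here $\mu$ is the scale of the expected gain from a pair of driver genes, and $\sigma$ is the scale of the largest $z_g$. Throughout we assume
$$k\ge3,\qquad 1/k\le q\le 1/2,\qquad n\ge k^B,\qquad m\ge Bm_0/k^2,\tag{3}$$
where $B$ is a sufficiently large absolute constant. Using $qk\ge1$, this gives
$$L\le k/\sqrt B,\qquad m\rho\ge Bk\ln n,\qquad \sqrt B\ln n\le\sigma\le \frac{m}{k\sqrt B}.\tag{4}$$
The letters $a,C$ denote positive absolute constants that do not depend on $B$ and may change from line to line. *With high probability* means with probability at least $1-n^{-a}$. We do not optimize constants.

Let $f$ be a function of $m$ independent Bernoulli($\alpha$) variables $\xi_i$ that changes by at most 1 when one variable changes. If $m\alpha\le v$ and $0\le y\le2v$, then
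$$\Pr\big[|f-\mathbf Ef|\ge y\big]\le2e^{-y^2/(4v)}.\tag{5}$$
Indeed, the Doob martingale has increments $\beta_i(\xi_i-\alpha)$ with $|\beta_i|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbf Ee^{\theta(f-\mathbf Ef)}\le e^{\theta^2v}$ for $|\theta|\le1$, and we take $\theta=\pm y/(2v)$.

Since $mq\ln n\le2\sigma^2$, a special case is
$$\Pr\big[|z_g|\ge x\sigma\big]\le2n^{-x^2/8}\qquad(0<x\le5).\tag{6}$$

## Results

### The gain from one more driver gene

We first compute the expected weight. The first driver gene gains nothing, a case that the proof of [1, Theorem 4] overlooks.

**Lemma 1.** *Let $b_j=(1-j/k)\big(\tfrac k{k-1}\big)^j$. A patient has no mutation in a given set of $j$ driver genes with probability $(1-q)^jb_j$. A set of level $j$ has expected weight $w_0+s_j$, where $w_0=2m-kmq-2m\rho$ and $s_j=2m\rho(1-b_j)$. For $0\le j<k$,*
$$s_{j+1}-s_j=2\mu j\big(\tfrac k{k-1}\big)^{j+1}\in[2\mu j,\ 8\mu j].$$
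*In particular $b_j\le1$ and $s_j\le4\mu j(j-1)$.*

*Proof.* The probability is $(1-j/k)(1-r)^j$, and $1-r=(1-q)k/(k-1)$. So $\mathbf E|U(M)|=m\rho b_j$ at level $j$, and (1) gives the expected weight. Finally, $b_j-b_{j+1}=\big(\tfrac k{k-1}\big)^j\tfrac j{k(k-1)}$ and $\big(\tfrac k{k-1}\big)^k\le4$. □

By (4), (5), (6) and a union bound, with high probability
$$|z_g|\le5\sigma\ \text{ for all }g,\qquad |U(R)|\le1.01\,m(1-q)^{|R|}\ \text{ for all }|R|\le k.\tag{7}$$

Averaging over all exchanges that raise the level, we show that every set has one whose gain is close to its expectation or better.

**Lemma 2.** *With high probability, every set $M$ of level $j<k$ has a neighbor $F(M)$ of level $j+1$ with*
$$W(F(M))\ge W(M)+2\mu j-30\sigma.$$

*Proof.* Fix $M$ and let $t=k-j$. For patient $i$ define
$$Y_i=\frac1t\sum_{g\in M\setminus\mathcal D}\ \sum_{d\in\mathcal D\setminus M}\Big(\mathbf 1[i\in U(M-g+d)]-\mathbf 1[i\in U(M)]\Big).$$
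Then $t^{-1}\sum_iY_i$ is the average increase of $|U|$ over the $t^2$ exchanges. By Lemma 1 its expectation is at most $-\mu j$.

If $i\notin U(M)$, then $0\le Y_i\le1$, and $Y_i=0$ unless some gene of $M\setminus\mathcal D$ is mutated. This case contributes at most $tq$ to $\mathbf EY_i^2$.

The event $i\in U(M)$ has probability $\rho b_j\le e^{1-x}t/k$, where $x=kq\ge1$. Given this event, $-Y_i$ is the number of mutated genes in $\mathcal D\setminus M$, which is distributed as $1+\mathrm{Bin}(t-1,r)$. Its second moment is at most $1+3x+x^2$. Since $e^{1-x}(1+3x+x^2)\le5$ for $x\ge1$, we get $\mathbf EY_i^2\le6tq$.

Bernstein's inequality [10, Theorem 2.10] states that independent variables $Y_i\le1$ with $\sum\mathbf EY_i^2\le v$ satisfy
$$\Pr\Big[\sum_i(Y_i-\mathbf EY_i)\ge\sqrt{2vy}+y/3\Big]\le e^{-y}.$$
Take $v=6mtq$ and $y=4t\ln n$. The deviation is then at most $10t\sigma$, except with probability $n^{-4t}$. There are at most $n^{2t}$ sets of level $k-t$, so with high probability this holds for all $M$.

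By (1) and (7), the average gain in weight over the $t^2$ exchanges is at least $2\mu j-20\sigma-10\sigma$. Some exchange attains the average. □

### A barrier between the passenger genes and the pathway

Next we show that the sets with a few driver genes have much less stationary mass than the sets with none, at any temperature.

**Lemma 3.** *Let $c>0$, and let $\ell$ be an integer with $1\le\ell<k$ and*
$$L/10^4\le\ell\le1+(L+L/u)/10^3.$$
*With high probability, $Z_\ell\le n^{-\ell(1+u)/200}Z_0$.*

*Proof.* In this proof $R$ ranges over the sets of $k-\ell$ passenger genes. For a set $S$ of $\ell$ columns outside $\mathcal P$, let $Z(S)=\sum_Re^{cW(S\cup R)}$. Thus $Z_\ell$ is the sum of $Z(S)$ over the $\ell$-subsets of $\mathcal D$. For a set $V$ of patients, define
$$\psi(V)=\ln\sum_R\exp\Big(c\Big[2m-\sum_{g\in R}|\Gamma(g)|-2|V\cap U(R)|\Big]\Big).$$
Then
$$\ln Z(S)=\psi(U(S))-c\sum_{g\in S}|\Gamma(g)|.\tag{8}$$
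Let $V_p$ contain each patient independently with probability $p$. Put $\Psi(p)=\mathbf E\,\psi(V_p)$, with the passenger columns held fixed.

Let $\Delta=\sigma/(4m)$. Let $S'$ consist of $\ell$ artificial columns with independent Bernoulli($q-\Delta$) entries, independent of the matrix. For an $\ell$-subset $S$ of $\mathcal D$, the sets $U(S)$ and $U(S')$ are distributed as $V_p$ and $V_{p'}$, where
$$p=(1-q)^\ell b_\ell\ \le\ p'=(1-q+\Delta)^\ell.$$
We compare $Z(S)$ with $Z(S')$, and then $Z(S')$ with $Z_0$.

*Step 1: comparison in expectation.* Fix passenger columns that satisfy (7). Obtain $V_{p'}$ from $V_p$ by adding each missing patient with probability $(p'-p)/(1-p)$.

The difference $\psi(V_{p'})-\psi(V_p)$ is the logarithm of a weighted average over $R$ of $\exp(-2c|(V_{p'}\setminus V_p)\cap U(R)|)$. The weights depend only on $V_p$. Jensen's inequality, followed by averaging over the added patients, gives
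$$\Psi(p)-\Psi(p')\le2c\,\frac{p'-p}{1-p}\ \mathbf E\max_R|U(R)\setminus V_p|.$$

Put $x=m(1-q)^{k-\ell}(1-p)$. By (4) and $\ell\ge L/10^4$,
$$x\ge m\rho\big((1-q)^{-\ell}-1\big)\ge m\rho\ell q\ge k\sigma/10^4\ge10^4k\ln n.$$
Each $|U(R)\setminus V_p|$ is binomial with mean at most $1.01x$. Exponential moments with $\theta=1/100$ give
$$\mathbf E\max_R|U(R)\setminus V_p|\le\theta^{-1}\big(k\ln n+1.01x(e^\theta-1)\big)\le1.04x.$$
Since $k\Delta\le1/\sqrt B$, we also have
$$p'-p\le1.01\,\ell\Delta(1-q)^{\ell-1}+(1-q)^\ell(1-b_\ell).$$
Finally, $(1-q)^{k-1}\le(1-1/k)^{k-1}\le4/9$. Combining these bounds,
$$\Psi(p)-\Psi(p')\le0.94\,c\ell m\Delta+1.04\,cs_\ell.\tag{9}$$

*Step 2: concentration.* Let $\varepsilon=10^{-3}$. Adding one patient to $V$ changes $\psi(V)$ by at most $2c$. Both $1-p$ and $1-p'$ are at most $\ell q$. Apply (5), with $v=m\ell q$, to the indicators of the patients outside $V$. Each of $\psi(U(S))$ and $\psi(U(S'))$ is then within $\varepsilon c\ell\sigma$ of its conditional mean, except with probability $2n^{-\varepsilon^2\ell/32}$.

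Also by (5), the number of mutations in a driver or artificial column is within $\varepsilon\sigma$ of its mean, except with probability $2n^{-\varepsilon^2/8}$.

There are at most $k^\ell\le n^{\ell/B}$ choices of $S$, so all these estimates hold together with high probability. By (8), (9) and $m\Delta=\sigma/4$, every $\ell$-subset $S$ of $\mathcal D$ satisfies
$$\ln\frac{Z(S)}{Z(S')}\le-0.06\,c\ell m\Delta+4\varepsilon c\ell\sigma+1.04\,cs_\ell\le-\frac{c\ell\sigma}{100}+5c\mu\ell(\ell-1).\tag{10}$$

*Step 3: exchangeability.* Let $\nu$ and $\nu'$ be the laws of a passenger column and an artificial column. Then
$$\mathbf E_{\nu'}[\nu'/\nu]=\Big(1+\frac{\Delta^2}{q(1-q)}\Big)^m\le n^{1/16}.\tag{11}$$
Let $\tilde\nu$ be $\nu'$ conditioned on $\nu'/\nu\le n^{1/4}$. By Markov's inequality, $\tilde\nu$ is within $n^{-3/16}$ of $\nu'$ in total variation, and $\tilde\nu\le2n^{1/4}\nu$. At a cost of $\ell n^{-3/16}$ in probability, we may assume in this step that the columns of $S'$ have law $\tilde\nu$.

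Generate the passenger columns as follows. Mark each one independently with probability $n^{-1/4}/2$. Draw the marked columns from $\tilde\nu$, and the others from the law proportional to $\nu-\frac12n^{-1/4}\tilde\nu$. With high probability the number $N$ of marked columns is at least $n^{2/3}$. Given the marks, these $N$ columns and the $\ell$ columns of $S'$ are exchangeable.

Let $\pi^+(M)=e^{cW(M)}/Z^+$ be the probability distribution on $k$-subsets of $\mathcal P\cup S'$ with normalizing constant $Z^+$. By exchangeability,
$$\mathbf E\,\pi^+(M\cap S'\ne\emptyset)\le\frac{\ell k}N,\qquad \mathbf E\,\pi^+(S'\subseteq M)\le\frac{\binom k\ell}{\binom{N+\ell}\ell}\le\Big(\frac kN\Big)^\ell.$$
By Markov's inequality, with high probability $Z^+\le2Z_0$ and $Z(S')\le n^{1/8}(k/N)^\ell Z^+$. Hence $k^\ell Z(S')\le n^{-\ell/2}Z_0$.

Together with (10), this gives
$$\ln\frac{Z_\ell}{Z_0}\le-\ell\ln n\Big(\frac12+\frac u{100}-\frac{5u(\ell-1)}L\Big).$$
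The upper bound on $\ell$ gives $5u(\ell-1)/L\le(1+u)/200$, which proves the lemma. □

### The time needed by the MCMC

For the upper bound we use a variant of the ascending-path argument of [7, Theorem 2.3]. Our version allows the paths to lose weight.

**Lemma 4.** *Let $F$ map each $M\ne\mathcal D$ to a neighbor one level higher, with $P(M,F(M))\ge p_*$. Suppose $\pi(F^{-1}(M'))\le\kappa_j\pi(M')$ for each $M'$ of level $j+1$. Then $T\le K\ln(1/\pi_{\min})$, where $\pi_{\min}=\min_M\pi(M)$ and*
$$K=\frac{k^3}{p_*}\prod_{j=0}^{k-1}\max\{1,\kappa_j\}.$$

*Proof.* Let $f$ be a function on $k$-sets with $f(\mathcal D)=0$. Put $\mathcal E=\langle f,(I-P)f\rangle_\pi$, and let $A_j$ be the $L^2(\pi)$ norm of $f$ restricted to level $j$. We have
$$\mathcal E\ge p_*\sum_{M\ne\mathcal D}\pi(M)\big(f(M)-f(F(M))\big)^2.$$
The triangle inequality therefore gives $A_j\le\sqrt{\kappa_j}A_{j+1}+\sqrt{\mathcal E/p_*}$. Iterating from $A_k=0$, we get $\sum_jA_j^2\le K\mathcal E$.

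So the chain killed at $\mathcal D$ has largest eigenvalue at most $1-1/K$. Its matrix is nonnegative and self-adjoint, so this also bounds its norm. Hence $\Pr[\tau>t]\le\min\{1,\pi_{\min}^{-1/2}e^{-t/K}\}$ from every initial set. Summing over $t$ gives $T\le\frac K2\ln(1/\pi_{\min})+K+2\le K\ln(1/\pi_{\min})$. □

**Theorem 1.** *Assume (3), let $c>0$, and put*
$$h=(1+u)\min\{k,\ 1+L+L/u\}.$$
*With high probability, $\ n^{ah}\le T\le(1+1/L)\,n^{Ch}$.*

*Proof.* For the lower bound, apply Lemma 3 with $\ell=\lceil\min\{k,L+L/u\}/10^3\rceil$. This value is admissible because $L\le k$, and it satisfies $\ell(1+u)\ge h/1001$. The chain must visit level $\ell$ on its way to $\mathcal D$. By (2), when it starts from $\pi_0$ we have $\Pr[\tau\le t]\le tZ_\ell/Z_0$. So $T\ge Z_0/(4Z_\ell)\ge n^{ah}$.

For the upper bound, take $F$ from Lemma 2. Each set has at most $kn$ preimages, so Lemma 4 applies with
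$$p_*=\frac{n^{-30u}}{kn},\qquad\kappa_j=kn\cdot n^{30u-2uj/L}.\tag{12}$$
Every $\kappa_j$ is at most $n^{2+30u}$, and at most $\min\{k,1+15L+L/u\}$ of them exceed 1. Thus $K\le n^{Ch}$.

By (1) and (7), any two weights differ by at most $10k\sigma+4k^2\mu$. Therefore
$$\ln(1/\pi_{\min})\le k\ln n\,(1+10u+4ku/L),\tag{13}$$
which is at most $(1+1/L)n^{Ch}$. □

The proof of the lower bound applies to any chain that has stationary distribution $\pi$ and exchanges one gene at a time. We next consider large cohorts.

**Theorem 2.** *Assume (3).*

*(a) Let $c>0$ and $4k^2/n\le\delta\le1$. With probability at least $1-\delta$, the chain started from $\pi_0$ satisfies $\Pr[\tau\le t]\le4k^3t/(\delta n^2)$ for all $t$. Consequently $T\ge\delta n^2/(16k^3)$. This part needs no condition on $m$.*

*(b) If $m\ge m_0\ln^2n$ and $c=2\ln n/\mu$, then $T=O(k^7n^2\ln n)$ with high probability.*

*Proof.* (a) For each $d\in\mathcal D$, the columns of $\mathcal P\cup\{d\}$ are independent and identically distributed. With $Z(\cdot)$ as in Lemma 3, symmetry gives
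$$\mathbf E\,\frac{Z(\{d\})}{Z_0+Z(\{d\})}=\frac k{n-k+1}\le\frac{2k}n.$$
With probability at least $1-\delta$, the sum of these $k$ ratios is at most $2k^2/(\delta n)\le1/2$. Then each $Z(\{d\})\le Z_0$, and so $Z_1/Z_0\le4k^2/(\delta n)$.

To reach level 2, the chain must propose a driver gene while at level 1. A driver gene is proposed with probability $k/n$, so the claim follows from (2).

(b) Here $u=2L\le2/\ln n$, so $n^{30u}=O(1)$. In (12), both $1/p_*$ and $\kappa_0$ are $O(kn)$, and $\kappa_j\le1$ for $j\ge1$. The right side of (13) is $O(k^2\ln n)$. Now apply Lemma 4. □

We always have $h\ge1+L$. Taking $u=1$ when $L\ge1/\ln n$, and using Theorem 2(b) otherwise, we see that the best choice of $c$ gives $T=n^{\Theta(1+L)}$.

The value $q=1/k$ satisfies the hypotheses of [1, Theorem 4]. Theorem 2(a) with $\delta=n^{-1/2}$ shows that from some initial set the chain reaches $\mathcal D$ in $O(nk\log n)$ steps with probability tending to zero. This contradicts that theorem in the D=P model.

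For fixed $c$ the failure is much larger, since Theorem 1 gives $T\ge n^{au}=e^{ac\sigma}$. This lower bound grows with the number of patients. For $q=1/k$, $m\ge8k^4\ln n$ and large $k$, it is $n^{\Omega(ck^{3/2})}$.

### The number of patients needed by greedy algorithms

Call a $k$-set *$t$-stable* if no exchange of at most $t$ genes increases its weight.

**Theorem 3.** *Assume (3) and let $t\ge1$. With high probability, $\mathcal D$ is the unique $k$-set of maximum weight, and the following hold.*

*(a) If $t>1+30L$, then $\mathcal D$ is the only $t$-stable set.*

*(b) If $t\le1+L/2000$, there is a $t$-stable set with fewer than $L/10^4$ driver genes.*

*Proof.* Let $M$ have level $j<k$, and apply the map $F$ of Lemma 2 a total of $t'\le k-j$ times. The weight increases by at least $t'\mu(2j+t'-1-30L)$. This is positive when $t'=k-j$, because $k-1>30L$. So $\mathcal D$ is the unique maximizer. It is also positive when $t'>1+30L$. Taking $t'=\min\{t,k-j\}$ proves (a).

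For (b), let $\ell_1=\lceil L/10^4\rceil$ and choose $c$ so that $u=200k$. Lemma 3 applies to each level $\ell\in\{\ell_1,\dots,\ell_1+t-1\}$ and gives $Z_\ell<n^{-k}Z_0$. There are fewer than $k$ such levels, so with high probability this holds for all of them.

Since $Z_0$ has at most $n^k$ terms, every set at these levels is lighter than the heaviest set of level 0. The heaviest set of level less than $\ell_1$ is therefore $t$-stable. □

The algorithm of [1, Corollary 3] starts from an arbitrary set and makes only improving exchanges of one or two genes. It returns a 2-stable initial set unchanged. Hence it fails from some initial set when $Bm_0/k^2\le m\le m_0/2000^2$, a range that is nonempty for large $k$.

Its sample bound $\Theta(m_0/q)$ therefore cannot be lowered below order $m_0$. Order $m_0$ is attained by repeating improving exchanges of at most two genes until none remains. By Theorem 3(a), this succeeds from every initial set when (3) holds and $m>900m_0$.

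### Lower bounds from every initial set without driver genes

The bounds above use unfavorable initial sets. We remove this restriction when $\eta=\sqrt{k\rho/q}$ is small. This is the case, for example, when $qk\ge3\ln k$ and $k$ is large.

Apply (5) to $|U(M)|$ with $v=m\rho$ and $y=3\sqrt{m\rho k\ln n}\le5\eta\sigma$. By a union bound, with high probability every set $M$ of level $j$ satisfies
$$\Big|W(M)-w_0-s_j-\sum_{g\in M}z_g\Big|\le10\eta\sigma.\tag{14}$$

**Theorem 4.** *Assume (3) and $k\rho\le q/B$. With high probability, the following holds simultaneously for all $c>0$, all initial sets of level 0, and all integers $1\le\ell\le\lceil\min\{k,L+L/u\}/10^3\rceil$:*
$$\Pr[\text{the chain reaches level }\ell\text{ within }t\text{ steps}]\le t\,n^{-\ell/2}\quad\text{for all }t.$$
*For $\ell\le\lceil L/10^3\rceil$, this remains true if $c$ is changed arbitrarily between steps.*

*Proof.* Under the law $\nu'$ from Lemma 3, $z_g$ has mean $\sigma/4$ and variance at most $2\sigma^2/\ln n$. So $\nu'(z_g\ge\sigma/5)\ge1/2$. By (11) and the Cauchy–Schwarz inequality, $\nu(z_g\ge\sigma/5)\ge n^{-1/16}/4$. With high probability, at least $n^{9/10}+k$ passenger genes therefore have $z_g\ge\sigma/5$. We may also assume (14) and, by (6), that $|z_d|\le\sigma/100$ for all $d\in\mathcal D$.

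Consider a set of level $j$ with $1\le j<\ell$. Replacing one of its driver genes by one of these passengers changes the weight by at least
$$\frac\sigma5-\frac\sigma{100}-20\eta\sigma-8\mu(j-1)\ \ge\ \frac\sigma{10}-8\mu(j-1)\ \ge\ -\frac{0.008\,\sigma}u.$$
The move is accepted with probability at least $n^{-0.008}$. If $\ell\le\lceil L/10^3\rceil$, the middle expression is positive, so the move is accepted whatever the value of $c$.

In both cases the level falls with probability at least $n^{-1/4}$. It rises with probability at most $k/n$.

It follows that the function $n^{j/2}-1$ of the level has nonpositive drift for $1\le j<\ell$. At level 0 its drift is at most $k/\sqrt n\le1/2$. Stopping at level $\ell$, its expectation after $t$ steps is at most $t/2$. The claim follows from Markov's inequality. □

A uniformly random initial set has level 0 with probability at least $1-k^2/n$, so Theorem 4 covers random initialization. In the same regime we can find the constant in the exponent. It involves the free energy of Derrida's random energy model [11],
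$$\varphi(u)=\max_{0\le x\le\sqrt2}\Big(1-\frac{x^2}2+ux\Big)=\begin{cases}1+u^2/2,&u\le\sqrt2,\\ \sqrt2\,u,&u\ge\sqrt2.\end{cases}$$

**Theorem 5.** *Let $n\to\infty$ with $1/k\le q\le1/2$, $k=n^{o(1)}$, $k\rho/q\to0$, $L\to\infty$ and $L/k\to0$, and let $u>0$ be fixed. Then, uniformly over initial sets of level 0,*
$$\frac{\ln\tau}{L\ln n}\ \longrightarrow\ H(u)=\frac{\varphi(u)^2}{4u}\quad\text{in probability.}$$
*The minimum of $H$ is $(2/3)^{3/2}$, attained at $u=\sqrt{2/3}$.*

*Proof.* Assumption (3) eventually holds for every fixed $B$, so $\sigma/\ln n\to\infty$. The moderate deviation estimate for the binomial distribution then gives $\Pr[z_g\ge x\sigma]=n^{-x^2/2+o(1)}$ for each fixed $x\ge0$.

With probability tending to one, the number of passengers with $z_g\ge x\sigma$ is therefore $n^{1-x^2/2+o(1)}$ if $x<\sqrt2$, and zero if $x>\sqrt2$. Applying this on a fine grid of values $x$, and using $k=n^{o(1)}$, we get
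$$\sum_{g\in\mathcal P\setminus M}e^{cz_g}=n^{\varphi(u)+o(1)}\quad\text{uniformly over }k\text{-sets }M.\tag{15}$$
By (6) we may also assume $\max_{d\in\mathcal D}|z_d|=o(\sigma)$.

Put $\lambda_j=\varphi(u)-\frac{2uj}L\big(\frac k{k-1}\big)^{j+1}$. By (14), (15) and Lemma 1, every set $M'$ of level $j+1$ and every $d\in M'\cap\mathcal D$ satisfy, uniformly,
$$\sum_{g\in\mathcal P\setminus M'}\pi(M'-d+g)=n^{\lambda_j+o(1)}\pi(M').\tag{16}$$

*Upper bound.* By (16), Lemma 4 applies to the map of Lemma 2 with $\kappa_j=n^{\lambda_j+o(1)}$ and $p_*=n^{-O(1)}$. Using (13),
$$\frac{\ln T}{\ln n}\le O(1)+\sum_{j\ge0}\max\Big\{0,\ \varphi(u)+o(1)-\frac{2uj}L\Big\}=(H(u)+o(1))L.$$
Markov's inequality gives the upper bound on $\tau$.

*Lower bound from $\pi_0$.* Summing (16) over $M'$ and $d$ gives
$$(k-j)^2Z_j=(j+1)\,n^{\lambda_j+o(1)}Z_{j+1}.$$
Multiply these identities over $j<\ell=\lfloor L\varphi(u)/(2u)\rfloor$. Since $\ell=o(k)$, we obtain $Z_0/Z_\ell=n^{(H(u)+o(1))L}$. By (2), the lower bound holds for the chain started from $\pi_0$.

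*Other initial sets.* By Theorem 4 with $\ell=5$, the chain stays below level 5 for $n^2$ steps with probability $1-o(1)$. It suffices to show that its law at time $n^2$ is within $o(1)$ of $\pi_0$ in total variation.

Let $W_1(M)=w_0+\sum_{g\in M}z_g$. Let $W_2$ equal $W$ at levels at most 5 and $W_1$ at higher levels. The chains for $W$ and $W_2$ can be coupled to agree until level 5 is reached. By (14) and $s_5=O(\sigma/L)$, we have $|W_2-W_1|=o(\sigma)$ uniformly.

The chain for $W_1$ has spectral gap at least $1/(kn)$. To see this, run it in continuous time and use the basic coupling of exclusion processes [12]. Each ordered pair $(g,g')$ has a clock of rate $\min\{1,e^{c(z_{g'}-z_g)}\}/(kn)$. When it rings, each of two copies $M,M'$ replaces $g$ by $g'$ if it can.

No ring increases $|M\setminus M'|$. For each $g\in M\setminus M'$ and $g'\in M'\setminus M$, one of the clocks $(g,g')$ and $(g',g)$ has rate $1/(kn)$, and its ring decreases this distance. The expected distance thus contracts at rate at least $1/(kn)$, and a contraction rate is a lower bound on the gap [13, Theorem 13.1].

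Passing from $W_1$ to $W_2$ changes all stationary probabilities and edge flows by factors $n^{o(1)}$. So the chain for $W_2$ has gap at least $n^{-1-o(1)}$. Its holding probabilities are at least $k/n$, so its eigenvalues are at least $-1+2k/n$. Its stationary probabilities are at least $n^{-O(k)}$. After $n^2$ steps it is therefore within $o(1)$ of its stationary distribution.

That distribution, conditioned on level 0, is $\pi_0$. It remains to bound the mass of the other levels. Under $W_1$, exchange a given driver gene for each possible passenger. By (15) this multiplies the mass of a set by $n^{\varphi(u)+o(1)}$ in total, and each resulting set arises at most $k$ times. So the sets containing a driver gene have mass at most $n^{-\varphi(u)+o(1)}=o(1)$, under $W_1$ and hence under $W_2$.

The minimum of $H$ follows by differentiation. □

### Comparison with a test on pairs of genes

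These lower bounds apply well inside the range where the pathway is easy to find.

**Fact 1.** *Let $1/k\le q\le1/2$ and $m\ge768\,q^2k^4\ln n$. With probability at least $1-1/n$, the $\binom k2$ pairs of genes that are mutated together in the fewest patients are exactly the pairs in $\mathcal D$.*

*Proof.* Let $\delta=q-r=(1-q)/(k-1)$, so that $1/(2k)\le\delta\le q$. Two driver genes are mutated together with probability $r^2+\frac2kr(1-r)=q^2-\delta^2$. For any other pair the probability is $q^2$. By (5) with $v=mq^2$, a count deviates from its mean by $m\delta^2/2$ or more with probability at most $2e^{-m\delta^4/(16q^2)}\le2n^{-3}$. A union bound over the pairs completes the proof. □

Since $q(1-q)^{2k-1}\le1/k$, Fact 1 applies at $m=\lceil768\,m_0/k\rceil$. For large $k$ and $n\ge k^B$, counting pairs then finds the pathway in time $O(mn^2)$ with no estimate of $q$. With the same number of patients, Theorem 1 gives $T\ge n^{\Omega(\sqrt k)}$ at each temperature.

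## Conclusions

Under (3), order $m_0$ patients are necessary and sufficient for the MCMC of [1] to reach the driver pathway from every initial set in polynomial time, with an exponent independent of $k$. Smaller cohorts cost time $n^{\Theta(\sqrt{m_0/m})}$ at the best temperature. The inverse temperature must also decrease as the cohort grows, since a fixed value traps the chain among passenger genes.

At $q=1/k$, order $k\ln n$ patients suffice for exhaustive maximization, order $k^2\ln n$ suffice for the pair test, and local search needs order $k^3\ln n$. This progression is consistent with the geometric rule observed for sparse tensor PCA in [7].

The results are asymptotic, and our constants are too large to apply to present cohorts. For $q$ near $1/k$, the lower bounds hold from the equilibrium distribution on passenger genes, and we have not proved them from a uniformly random initial set. The proof of Lemma 3 also uses the fact that $W$ favors genes with unusually few mutations. It is open whether a score without this bias has the same barrier.
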